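# Spectral mixture analysis of rare mixed pixels using non-negative underapproximation with random spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) decomposes a hyperspectral image into one rank-one factor at a time. We ask whether the values that it assigns to a mixed pixel are the abundances of that pixel. We consider globally optimal ℓ_p steps, p = 1 or 2, on noiseless images with r ≥ 4 materials and n → ∞ independent bands. The bands have a continuous positive density on the unit cube, and the first factor is assumed non-degenerate. Mixed pixels form a fraction ε → 0 of the image, and all their abundances are bounded away from zero. We show that ε = n^{−1−p/(r−1)} is, up to a logarithmic factor, the threshold for recovery. Above it the mean abundance error tends to zero, and below it every abundance of every mixed pixel is underestimated. More can be said when all materials are isolated in r + 1 steps. Below the threshold, NMU then assigns a mixed pixel to a single random material, according to an explicit limit law. Above it, for identical mixed pixels, the error on each of the first r − 1 extracted materials has the order of the square root of the previous one. The assumptions are verified on examples for every r ≥ 4 and both norms.

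## 1 Introduction

Let M be a non-negative matrix whose rows are the pixels of a hyperspectral image and whose columns are its spectral bands. Starting from R = M, NMU solves

$$\min_{x\ge0,\;y\ge0}\ \sum_{i,j}(R_{ij}-x_iy_j)^p\quad\text{such that}\quad xy^T\le R,\tag{1}$$

replaces R with R − xyᵀ, and repeats. The method is due to Gillis and Glineur [1]. Gillis and Plemmons [2] applied it to hyperspectral data with p = 1 and p = 2. They proved that, if every pixel is pure and a condition on sparsity patterns holds, each material eventually appears alone in some factor. For mixed pixels they observed that these factors behave like soft cluster memberships, and they left the theory open (Ref. 2, Sec. 2.4).

Later versions of NMU add sparsity or spatial priors [3, 4]. We know of no guarantee or limit law for the abundances that any version assigns to mixed pixels. In contrast, separable factorization algorithms recover noiseless data with pure pixels exactly [5, 6]. The errors found below therefore come from the recursion and not from the data.

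We add a few mixed pixels to an image of pure pixels, and ask what the single-material factors report at these pixels. Let ε be the ratio of mixed to pure pixels, and put

$$\varepsilon_n=n^{-1-p/(r-1)} .$$

We assume globally optimal steps, r ≥ 4, no noise, random spectra, a non-degenerate first factor, ε → 0, and abundances bounded away from zero (Assumptions 1 and 2). We obtain the following:

1. If ε ≥ ε_n(log n)^{r+5}, the mean error of the reported abundances tends to zero (Theorem 1).
2. If ε = o(ε_n), all abundances of mixed pixels are underestimated by a non-vanishing amount. If the materials are isolated in r + 1 steps, a mixed pixel appears in exactly one material map. In the symmetric case, this is the map of material k with limiting probability equal to the abundance of k (Theorem 2).
3. In the regime of item 1, with r + 1 steps and identical mixed pixels, the errors on the first r − 1 extracted materials have exact orders κ^{1/2}, κ^{1/4}, κ^{1/8}, …, for an explicit κ (Theorem 3).

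In particular, adding enough clean pure pixels to an image can destroy the abundance estimate of a mixed one.

Several ingredients are borrowed. The reduction of the pure pixels to one row per material is from Ref. 2. The cones of Sec. 2.2 are stellar subdivisions [7]. Poisson limits for estimators defined by linear inequalities appear in the work of Knight [8]. Rounding a point of the simplex to a vertex with the correct marginals is a device from approximation algorithms [9]; here it arises from a deterministic optimization.

Section 2 describes the geometry of the recursion. Sections 3, 4 and 5 prove the three theorems, and Sec. 6 verifies the assumptions on examples.

### 1.1 Notation

We write |·| for the ℓ₁-norm, e_k for the unit vectors, Δ for the unit simplex of ℝ^r, and z₊, z₋ for the positive and negative parts of z. The index i ranges over the mixed pixels unless stated otherwise, and avg_i is the mean over them. Limits are taken as n → ∞, and "w.h.p." means with probability tending to one. We write X ≍_P a_n if X > 0 w.h.p. and both X/a_n and a_n/X are bounded in probability. The positive constants c and C may change from line to line. Finally, h = n^{−1/(r−1)}, so that nε_n = h^p.

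## 2 NMU with Mixed Pixels

### 2.1 Model

Fix r ≥ 4, p ∈ {1, 2}, η > 0 and a positive vector π ∈ Δ.

**Assumption 1.** *M = UVᵀ, where*

1. *U is deterministic. It has π_k m rows equal to e_kᵀ for each k (the pure pixels), and εm ≥ 1 further rows αⁱ ∈ Δ whose entries are at least η (the mixed pixels). These data depend on n, and ε → 0.*
2. *The rows v¹, …, vⁿ of V (the bands) are independent. Their common law μ is supported on [0,1]^r, where it has a continuous positive density f.*

Let (xᵃ, yᵃ) be a global minimizer of Eq. (1) at step a, with ties broken by any measurable rule. Let Rᵃ be the residual after that step. Every nonzero minimizer satisfies, with i ranging over all pixels,

$$x_i=\min_{j:\,y_j>0}R_{ij}/y_j,\qquad y_j=\min_{i:\,x_i>0}R_{ij}/x_i .\tag{2}$$

Hence xᵃ takes a common value d_kᵃ on the pure pixels of material k. When dᵃ ≠ 0, we scale the factor so that dᵃ ∈ Δ. The factor is called *pure* if dᵃ = e_k for some k. The *reported abundance* $\hat\alpha^i_k$ is x_iᵃ for the first a with dᵃ = e_k. Let q be the first step by which every e_k has occurred.

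Before step a, the residual of the materials in band j is wʲ = vʲ − Σ_{b<a} y_jᵇ dᵇ. With φ(w) = Σ_k π_k w_k^p, the objective divided by m is

$$\sum_j\varphi(w^j-y_jd)+\varepsilon\operatorname{avg}_i\sum_j(R_{ij}-x_iy_j)^p.\tag{3}$$

We call these terms the *pure loss* and the *mixed loss*. The mixed loss is at most εn. The *pure gain* is the amount by which the step lowers the pure loss.

For d ∈ Δ, put Y_d(w) = min_{k: d_k>0} w_k/d_k and $\bar y_j=Y_d(w^j)$. Then $y_j\le\bar y_j\le r$, and superadditivity of t ↦ t^p gives

$$\varphi(w^j-y_jd)-\varphi(w^j-\bar y_jd)\ge c\,(\bar y_j-y_j)^p.\tag{4}$$

**Assumption 2.** *The function g(d) = E[φ(v) − φ(v − Y_d(v)d)] has a maximizer d\* > 0 on Δ, and g(d\*) − g(d) ≥ c|d − d\*|² for all d ∈ Δ.*

Both assumptions are in force throughout. We use two standard facts about the sample. Let N(P) be the number of bands in a set P. By the Vapnik–Chervonenkis relative deviation inequalities (Ref. 10, Theorem 5.1), w.h.p.

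$$\tfrac12 n\mu(P)-C\log n\le N(P)\le 2n\mu(P)+C\log n\tag{5}$$

simultaneously for all polyhedra P defined by at most 2r strict or weak inequalities. Also, by the uniform law of large numbers, the empirical version g_n of g is w.h.p. within a deterministic o(1) of g on Δ. We work on the event where both facts hold, so the arguments of Secs. 2.3 and 3 are deterministic.

### 2.2 Geometry of the Recursion

Given d¹, …, dᵃ ∈ Δ, define functions on ℝ^r₊ by

$$W_0(v)=v,\qquad Y_b=Y_{d^b}\circ W_{b-1},\qquad W_b=W_{b-1}-Y_b\,d^b .$$

They describe what would happen to a band v if the mixed pixels imposed no constraint.

**Lemma 1.** *Let d¹ > 0, and suppose that none of Y₁, …, Y_a vanishes identically. Then ℝ^r₊ is a union of at most r^a simplicial cones with disjoint interiors, called cells, with the following properties.*

*(i) Each cell has r generators, dᵇ (b ∈ B) and e_k (k ∈ S). The corresponding coordinates are Y_b (b ∈ B) and (W_a)_k (k ∈ S). All other Y_b and entries of W_a vanish on the cell. Some cell has a ∈ B.*

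*(ii) If T ⊆ S for some cell and k ∉ T, then some cell has T ⊆ S and k ∉ S.*

*(iii) The supports of d¹, …, dᵃ are distinct. An index k lies in S for some cell if and only if e_k is not among these vectors.*

*Proof.* Start from the orthant, with S = {1, …, r}, and let T_b be the support of dᵇ. At step b, a cell with T_b ⊄ S has Y_b = 0 and is unchanged. A cell with T_b ⊆ S splits according to the index l ∈ T_b that attains the minimum in Y_b. In piece l, the generator e_l is replaced by dᵇ. This proves (i).

After step b, no S contains T_b. Since the sets S only shrink, the supports are distinct. If T_b ≠ {k}, a cell with k ∈ S has a piece with l ≠ k, which keeps k. This proves (iii).

Property (ii) holds after step 1, when the sets S are the complements of singletons. Suppose T ⊆ S for some cell after step b ≥ 2, so that T_b ⊄ T. By induction, some cell before step b had T ⊆ S and k ∉ S. If that cell is split, take a piece with l ∈ T_b∖T. ∎

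The determinant of the generators of a cell is, up to sign, a product of nonzero entries of the dᵇ. Suppose that these entries are at least c. Then Y_b and W_b are C-Lipschitz, and cell coordinates distort volumes by a bounded factor. Points of the cube have coordinates at most r, and points with coordinates at most 1/r lie in the cube. We can thus use Eq. (5) to count the bands in a coordinate box from its volume.

### 2.3 The First q Factors

Put $\bar x_i^a=\langle\alpha^i,d^a\rangle\in[\eta,1]$ and $\delta_i^a=x_i^a-\bar x_i^a$. For a pure factor, δ_iᵃ is the abundance error. We have the identity

$$\langle\alpha^i,v\rangle-\sum_{b\le a}x_i^bY_b(v)=\langle\alpha^i,W_a(v)\rangle-\sum_{b\le a}\delta_i^bY_b(v).\tag{6}$$

**Lemma 2.** *We have d¹ → d\* and, for large n, q ≤ 2^r − 1. For each a ≤ q:*

*(a) dᵃ ≠ 0, its nonzero entries are at least c, Y_a does not vanish identically, and x_iᵃ ≤ C;*

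*(b) Σ_j |y_jᵃ − Y_a(vʲ)|^p ≤ Cεn;*

*(c) max_i δ_iᵃ ≤ o(1).*

*Proof.* Suppose that the claims hold before step a and that some e_k has not yet occurred. Write W = W_{a−1}.

Call band j *untouched* if y_jᵇ = Y_b(vʲ) for all b < a, in which case wʲ = W(vʲ). For any other band, let b be the first step at which equality fails. By Eq. (2), the constraint of some mixed pixel is then tight, so expression (6) for step b is negative at vʲ. By (c), η|W_b(vʲ)| ≤ o(1). Since W ≤ W_b, all bands with |W(vʲ)| ≥ c are untouched for large n.

By Lemma 1(iii), there are cn untouched bands with w_kʲ ≥ c. Choosing d = e_k, with x = 0 on the mixed pixels, therefore gives a pure gain of at least cn. The mixed loss is o(n), so the optimal step also has pure gain at least cn. It follows that d ≠ 0, that Σ_j y_j ≥ cn, and, since x_i y_j ≤ 1, that x_i ≤ C.

For a = 1, optimality gives g_n(d¹) ≥ g_n(d\*) − ε, so d¹ → d\*.

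For a ≥ 2, suppose that the nonzero entries of d are not bounded below. Then there is a sequence of instances along which d → d°, and some k outside T = supp(d°) has d_k > 0. Put y°_j = Y_{d°}(wʲ), so that y_j ≤ y°_j + o(1). Then Σ_j y°_j ≥ cn, while Σ_j |wʲ − W(vʲ)| = o(n) by (b). Hence some cell has T ⊆ S.

By Lemma 1(ii), some cell has T ⊆ S and k ∉ S. This cell contains cn untouched bands with y°_j ≥ c and w_kʲ = 0, and on these y_j = 0. Replacing (d, y) with (d°, y°), and x with zero on the mixed pixels, lowers the objective by cn − o(n). This is a contradiction.

Next, compare the optimal step with $(d,\bar y)$ and x = 0 on the mixed pixels. Equation (4) gives $\sum_j(\bar y_j-y_j)^p\le C\varepsilon n$. Since $|\bar y_j-Y_a(v^j)|\le C|w^j-W(v^j)|$, claim (b) follows. Because Σ_j y_j ≥ cn, the function Y_a is not identically zero.

For (c), fix θ > 0 and a cell with a ∈ B. A fraction of the bands, bounded below in terms of θ, lies in this cell with Y_a ≥ 1/(2r) and all other coordinates at most θ. By (b), one of these bands has |y_jᵇ − Y_b(vʲ)| ≤ θ for all b ≤ a. At that band, Rᵃ_{ij} ≥ 0 and Eq. (6) give δ_iᵃ ≤ Cθ for every i.

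The bound on q now follows from Lemma 1(iii). ∎

## 3 Recovery Above the Threshold

A mixed pixel with δ_iᵇ > 0 receives too much from factor b. Its residual then becomes very small in some bands, and these bands can exclude it from later factors. To include the pixel, a later factor has to give up those bands. The next lemma compares the cost of doing so with a cost that the earlier factors have already paid.

**Lemma 3.** *Let a ≤ q, W = W_a and D = max_i (Σ_{b≤a} δ_iᵇ Y_b)₊. For every fixed K ≥ 1,*

$$\sum_{j:\ |W(v^j)|\le KD(v^j)}|W(v^j)|^p\le C_K\,\Sigma+o\big(h^p\log^{r+5}n\big),\qquad \Sigma=\sum_j\big(D(v^j)-|W(v^j)|\big)_+^p .$$

*Proof.* It suffices to treat one cell with S ≠ ∅. Denote its coordinates by z_u. Bands with |W| < n^{−2} contribute at most 1/n, and we discard them.

Let s₀ be a power of two in [n^{−3}, 2n^{−3}). Partition each coordinate axis into [0, s₀] and the dyadic intervals (s/2, s] with s > s₀. Only O(log^r n) of the resulting boxes meet the cube.

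Let Q be a box with upper corner $\bar z$ that contains a band z contributing to the sum. Let i attain the maximum in D at z, and put

$$P=\{b\in B:\delta_i^b>0\},\qquad A=\sum_{b\in P}\delta_i^b\bar z_b .$$

At z we have $|W|/K+\sum_{b\in B\setminus P}|\delta_i^b|z_b\le A$. In particular KA ≥ n^{−2}. Since $\bar z_u\le2z_u+2n^{-3}$, it follows that

$$\sum_{k\in S}\bar z_k+\sum_{b\in B\setminus P}|\delta_i^b|\,\bar z_b\le3KA .$$

Thus |W| ≤ 3KA throughout Q.

Let θ = 1/(12Kr²). Let Q′ be the box with sides $(\theta\bar z_u/2,\theta\bar z_u]$ for u ∈ P, and $(\theta^2\bar z_u/2,\theta^2\bar z_u]$ for the other coordinates. It lies in the cube, and on it

$$D-|W|\ge\theta A/2-3K\theta^2A\ge\theta A/4 .$$

Since μ(Q′) ≥ c_K μ(Q), Eq. (5) gives N(Q) ≤ C_K(N(Q′) + log n). For fixed P, distinct boxes Q give disjoint boxes Q′. Also A ≤ Cτ, where τ is the largest (δ_iᵇ)₊ over all i and all b ∈ B. Summing over the boxes bounds the contribution of the cell by C_K(Σ + τ^p log^{r+1} n).

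It remains to bound the last term. Let b attain τ. Consider the box in which z_b ∈ [1/(2r), 1/r] and all other coordinates are at most cτ. Its measure is at least cτ^{r−1}, and D − |W| ≥ cτ on it. If nτ^{r−1} ≥ log^{r+1} n, then Eq. (5) gives τ^p log^{r+1} n ≤ CΣ. Otherwise τ^p log^{r+1} n ≤ h^p(log n)^{(r+1)²/(r−1)}, and this exponent is less than r + 5. ∎

**Theorem 1.** *Under Assumptions 1 and 2, if ε ≥ ε_n(log n)^{r+5}, then* $\operatorname{avg}_i|\hat\alpha^i-\alpha^i|\to0$ *in probability.*

*Proof.* We show by induction on a ≤ q that

$$\operatorname{avg}_i|\delta_i^a|=o(1),\qquad\sum_j|y_j^a-Y_a(v^j)|^p=o(\varepsilon n).\tag{7}$$

Let W and D be those of Lemma 3 for step a − 1, with D = 0 if a = 1. Put R = R^{a−1} and ζ_j = Σ_{b<a}|y_jᵇ − Y_b(vʲ)|. By induction, Σ_j ζ_j^p = o(εn). Since R ≥ 0, Eq. (6) gives (D(vʲ) − |W(vʲ)|)₊ ≤ Cζ_j. Hence Σ = o(εn) in Lemma 3. The additive term of that lemma is also o(εn), by the hypothesis on ε.

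Fix γ ∈ (0, η). We compare the optimal step with the feasible step that has the same d and

$$x_i'=\bar x_i-\gamma,\qquad y_j'=\min\big(\bar y_j,\ \min_iR_{ij}/x_i'\big).$$

Let J be the set of bands with $y'_j<\bar y_j$. For j ∈ J, some i satisfies

$$\langle\alpha^i,w^j\rangle-\sum_{b<a}\delta_i^by_j^b=R_{ij}<(1-\gamma)\bar x_i\bar y_j\le(1-\gamma)\langle\alpha^i,w^j\rangle .$$

Therefore γη|wʲ| ≤ D(vʲ) + Cζ_j. It follows that |W(vʲ)| ≤ K max(D(vʲ), ζ_j), with K depending on γ. Lemma 3 now yields Σ_{j∈J}|wʲ|^p = o(εn). So the pure loss of y′ exceeds that of $\bar y$ by o(εn), and Σ_j |y′_j − Y_a(vʲ)| = o(n).

To compare the mixed losses, put

$$H_i(x)=\frac1n\sum_j\big|\langle\alpha^i,W_a(v^j)\rangle+(\bar x_i-x)Y_a(v^j)\big|^p .$$

By the induction hypothesis and Lemma 2(b), the mixed loss of the optimal step is εn(avg_i H_i(x_i) + o(1)). The same holds for the competitor, with x′_i in place of x_i. Since Σ_j Y_a(vʲ)^p ≥ cn, Lemma 2(c) gives

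$$H_i(x_i)\ge H_i(\bar x_i)+c\,(\delta_i^a)_-^p-o(1),\qquad H_i(x_i')\le H_i(\bar x_i)+C\gamma .$$

Optimality and Eq. (4) then imply

$$\sum_j(\bar y_j-y_j)^p+\varepsilon n\operatorname{avg}_i(\delta_i^a)_-^p\le C\gamma\varepsilon n+o(\varepsilon n),$$

where C does not depend on γ. Since γ is arbitrary, the left side is o(εn). Together with $|\bar y_j-Y_a(v^j)|\le C\zeta_j$ and Lemma 2(c), this proves Eq. (7). The theorem is the first part of Eq. (7) for the pure factors. ∎

## 4 Random Rounding Below the Threshold

### 4.1 First Rank-One Factor

The relevant bands are now the few that lie almost on the ray through d\*. Write

$$v^j=\sigma_j(d^*+h\xi^j),\qquad\sigma_j=Y_{d^*}(v^j).$$

Then ξʲ lies on one of the faces F_k = {ξ ≥ 0 : ξ_k = 0}. Put t₀ = max(h, ε^{1/(r+p−2)}).

**Lemma 4.** *On bounded sets, the points (σ_j, ξʲ) converge in distribution to a Poisson process whose intensity on F_k is f(σd\*)σ^{r−1}dσ · d\*_k dξ. Moreover, uniformly in j,*

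$$Y_1(v^j)=\sigma_j\big(1+o_P(t_0)\big),\qquad W_1(v^j)=\sigma_j\big(h\xi^j+o_P(t_0)\big).\tag{8}$$

*Proof.* On F_k, the change of variables has Jacobian d\*_k σ^{r−1}h^{r−1}, and nh^{r−1} = 1. The Poisson limit follows from the continuity of f and dominated convergence.

For Eq. (8), we use the rate theorem for M-estimators (Ref. 11, Theorem 3.2.5) in the following form. Suppose that the criterion is Lipschitz in the parameter, uniformly in the data, and that its mean decreases at least quadratically away from its maximizer. Then a consistent estimator that maximizes the empirical mean to within ε has error O_P(n^{−1/2} + ε^{1/2}).

This applies to d¹ near d\*, by Assumption 2 and the proof of Lemma 2. Since r ≥ 4, we obtain |d¹ − d\*| = o_P(t₀), which gives Eq. (8). ∎

By Lemma 4, the numbers σ_j and the nonzero entries of ξʲ are ≍_P 1 on the bands with |ξʲ| = O_P(1). For fixed β > 0, the smallest value of ⟨β, ξʲ⟩ is also ≍_P 1, and so is its distance to the second smallest value.

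If ε = o(ε_n), then t₀ = h. In that case Lemma 2(b) gives, uniformly in j and a ≤ q,

$$y_j^a=Y_a(v^j)+o(h).\tag{9}$$

**Lemma 5.** *Let ε = o(ε_n) and T_i = min_j ⟨αⁱ, ξʲ⟩. Then w.h.p. y_j¹ = Y₁(vʲ) for all j. Uniformly in i and j,*

$$R^1_{ij}=h\sigma_j\big(\langle\alpha^i,\xi^j\rangle-T_i+o_P(1)\big).\tag{10}$$

*Proof.* The constraint at the band with the smallest |ξʲ|, together with Eqs. (8) and (9), shows that max_i δ_i¹ ≤ O_P(h). A band with y_j¹ < Y₁(vʲ) satisfies ⟨αⁱ, W₁(vʲ)⟩ < δ_i¹Y₁(vʲ) for some i. It therefore has |ξʲ| = O_P(1), so that Y₁(vʲ) ≍_P 1 and |W₁(vʲ)| ≍_P h.

Let θ = max_j (1 − y_j¹/Y₁(vʲ)). Replace y_j¹ with Y₁(vʲ), and x_i¹ with (1 − θ)x_i¹. This preserves feasibility, and raises the mixed loss by at most Cεnθ = θ·o(h^p). By convexity of φ, the pure loss at a band attaining θ falls by at least cθY₁|W₁|^{p−1}. This is of order θh^{p−1}, so θ = 0 w.h.p.

Equation (2) now gives

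$$\delta_i^1=\min_j\frac{\langle\alpha^i,W_1(v^j)\rangle}{Y_1(v^j)}=h\big(T_i+o_P(1)\big),$$

and Eq. (10) follows from Eq. (6). ∎

### 4.2 Next Rank-One Factors

**Theorem 2.** *Under Assumptions 1 and 2, let ε = o(ε_n).*

*(a) All abundances of mixed pixels are underestimated:*

$$\lim_{\gamma\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(\hat\alpha^i_k\le\alpha^i_k-\gamma\ \text{ for all }i,k\big)=1 .$$

*(b) Suppose in addition that q = r + 1 w.h.p., and consider a mixed pixel with fixed abundances α. Then w.h.p. exactly one of its reported abundances is nonzero, and for 0 < u < α_k,*

$$\mathbb P(\hat\alpha_k\ge u)\ \longrightarrow\ \frac{(\alpha_k-u)\,d_k^*}{\langle\alpha,d^*\rangle-u\,d_k^*}.\tag{11}$$

*Proof.* (a) Let dᵃ = e_k with a ≤ q. For s, t ≥ 0 we have Y_a(sd¹ + te_k) = t, because no earlier factor with b ≥ 2 acts on the residual te_k. Since Y_a is Lipschitz,

$$Y_a\ge(W_1)_k-C\sum_{l\ne k}(W_1)_l .$$

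We also have $\hat\alpha_k^iy_j^a\le R^1_{ij}$, and $\hat\alpha_k^i\le2$ by Lemma 2(c). Put T = η min_j|ξʲ|, so that T ≤ T_i for all i. By Eqs. (8) to (10), every band with |ξʲ| = O_P(1) satisfies, uniformly in i,

$$(\alpha_k^i-\hat\alpha_k^i)\,\xi_k^j\ge T-C'\sum_{l\ne k}\xi_l^j-o_P(1).$$

For every t > 0, the set {ξ_k > 0, Σ_{l≠k} ξ_l < t} has infinite intensity. The limit process therefore almost surely has a point with ξ_k > 0 and C′Σ_{l≠k} ξ_l < T/2. Using the corresponding band gives $\alpha_k^i-\hat\alpha_k^i\ge T/(2\xi^j_k)-o_P(1)$ for all i, and T/ξ_kʲ ≍_P 1.

(b) All statements below hold w.h.p. The factors 2, …, r + 1 are pure. Let y^{(k)} be the spectrum of the factor of material k. By Lemma 5 and Eq. (9),

$$(W_1)_k(v^j)-o(h)\le y_j^{(k)}\le(W_1)_k(v^j).$$

Let i be the given pixel, and let j₀ minimize ⟨α, ξʲ⟩, with ξ^{j₀} ∈ F_K. By Eq. (2), row i of R¹ has a zero, and by Eq. (10) this zero is at j₀. For l ≠ K we have $y^{(l)}_{j_0}>0$, so $\hat\alpha_l=0$. Since some entry of W₁(v^{j₀}) vanishes, $y^{(K)}_{j_0}=0$. The pixel is unaffected by the other pure factors, and hence

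$$\hat\alpha_K=\min\{R^1_{ij}/y_j^{(K)}:\ y_j^{(K)}>0\}.$$

Fix k and u. Put β = α − ue_k > 0, and let j₁ minimize ⟨β, ξʲ⟩. Uniformly in j,

$$R^1_{ij}-u\,(W_1)_k(v^j)=h\sigma_j\big(\langle\beta,\xi^j\rangle-T_i+o_P(1)\big).\tag{12}$$

Note that ⟨β, ξ⟩ ≤ ⟨α, ξ⟩, with equality on F_k.

- If ξ^{j₁} ∈ F_k, then j₁ = j₀ and K = k. Expression (12) is positive for all j ≠ j₀, so $\hat\alpha_k\ge u$.
- If ξ^{j₁} ∉ F_k and K ≠ k, then $\hat\alpha_k=0$.
- If ξ^{j₁} ∉ F_k and K = k, then ⟨β, ξ^{j₁}⟩ < ⟨β, ξ^{j₀}⟩ = T_i. Expression (12) is negative and of order h at j₁, so $\hat\alpha_k<u$.

Thus $\hat\alpha_k\ge u$ exactly when the minimizer of ⟨β, ξʲ⟩ lies on F_k. The part of {⟨β, ξ⟩ ≤ t} on F_k has intensity proportional to t^{r−1}d\*_k/∏_{l≠k}β_l, and hence to t^{r−1}β_k d\*_k. The minimizer therefore lies on F_k with limiting probability β_k d\*_k/⟨β, d\*⟩, which is Eq. (11).

As u ↓ 0, these limits sum to one over k. So one reported abundance is nonzero w.h.p. ∎

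When d\* = (1/r, …, 1/r), Eq. (11) says that

$$\hat\alpha_k\ \xrightarrow{\ \text{law}\ }\ \frac{(\alpha_k-\Theta)_+}{1-\Theta},\qquad\Theta\text{ uniform on }[0,1].$$

In words, each abundance is soft-thresholded at a uniformly random level. If the rows of the material maps are then normalized, as in Sec. 4.1 of Ref. 2, the pixel is assigned entirely to material k with limiting probability α_k.

## 5 Rate of Convergence Above the Threshold

In this section, ε ≥ ε_n(log n)^{r+5}, and all mixed pixels have the same abundances α. We write Y = Y₁, z = W₁ and t = δ¹. Note that t ≥ 0, because y_j¹ ≤ Y(vʲ). Put

$$\kappa=\frac{t_0^{\,r-1+p}}{\varepsilon}=\max\Big(\frac{\varepsilon_n}{\varepsilon},\ \varepsilon^{1/(r+p-2)}\Big).$$

Considering the two possible values of t₀ separately shows that

$$t_0\le\kappa\to0,\qquad n\,t_0^{\,r-1}\kappa^{-1/2}\gg\log n.\tag{13}$$

### 5.1 First Rank-One Factor

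**Lemma 6.** *We have t ≍_P t₀.*

*Proof.* Keep d¹ fixed, regard t as a variable, and put ρ₀ = ⟨α, z⟩ − tY. By Eq. (2), the mixed residual is (ρ₀)₊ and Y − y = (ρ₀)₋/x¹. For small t, the mixed loss decreases in t at a rate between cεn and Cεn.

Let N_u be the number of bands with h|ξʲ| ≤ u, and N′_u the number of these with σ_j ≥ 1/2. For u ≤ 1/2, both means have order nu^{r−1}.

Apply Chebyshev's inequality at u = 2^s At₀, for s = 0, 1, …. With probability at least 1 − CA^{1−r}, we get N′_u ≥ cnu^{r−1} for all u ∈ [At₀, 1/2]. Suppose t ≥ 4At₀, and recall that t = o(1) by Lemma 2(c). By Eq. (8), the bands counted by N′_{t/4} have Y − y ≥ ct. Comparison with t = 0 and Eq. (4) give nt^{r−1+p} ≤ Cεnt, so t ≤ Ct₀. This proves the upper bound.

For the lower bound, let t′ = θt₀ with θ ∈ (0, 1) fixed. By Eq. (8), w.h.p. the value t′ affects only bands counted by N_{2t′/η}. It raises the pure loss of each of them by at most Ct′^p. If the optimal t is at most t′/2, then moving to t′ lowers the mixed loss by at least cεnt′. Optimality then forces N_{2t′/η} ≥ max(1, cεnt′^{1−p}). By Markov's inequality, this has probability at most

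$$C\min\big(nt'^{\,r-1},\ t'^{\,r+p-2}/\varepsilon\big)\le C\theta^{r-1}.\qquad∎$$

### 5.2 Next Rank-One Factors

**Theorem 3.** *Under Assumptions 1 and 2, let ε ≥ ε_n(log n)^{r+5}, let all mixed pixels have the same abundances α, and suppose that q = r + 1 w.h.p. Number the materials in their order of extraction. Then*

$$\alpha_k-\hat\alpha_k\ \asymp_P\ \kappa^{2^{-k}}\qquad(k=1,\dots,r-1).$$

*Proof.* Put $\gamma_l=\alpha_l-\hat\alpha_l$. These numbers tend to zero by Theorem 1. Suppose that the claim holds for l < k. We restrict to an event of probability arbitrarily close to one on which t/t₀ and the ratios γ_l/κ^{2^{−l}} are bounded above and below. Constants may depend on this event.

Put G = γ₁⋯γ_{k−1} and u\* = κ^{2^{−k}}. Then

$$t^{r-1+p}/G\asymp\varepsilon u^{*2},\qquad Gu^*\le C\kappa^{1/2}.\tag{14}$$

Regard γ = γ_k as a variable, with x = α_k − γ, and put

$$\rho_k=\sum_{l\le k}\gamma_lz_l+\sum_{l>k}\alpha_lz_l-tY=\rho_{k-1}-xz_k .$$

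By Eq. (2) and induction on k, the mixed residual after this step is (ρ_k)₊, and the residual of material k is

$$d_k^1\,\frac{(\rho_0)_-}{x^1}+\frac{(\rho_k)_--(\rho_{k-1})_-}{x}.\tag{15}$$

Indeed, if ρ_{k−1} ≤ 0, then y = 0 and material k keeps its residual z_k + d_k¹(ρ₀)₋/x¹. Otherwise ρ₀ > 0 and y = min(z_k, ρ_{k−1}/x).

Up to a constant, the objective is P(γ) + Q(γ). Here P is π_k times the sum of the p-th powers of expression (15), and Q = εΣ_j(ρ_k)₊^p. We need three estimates.

*The mixed loss.* The function Q is nondecreasing and Cεn-Lipschitz. Since k < r and r ≥ 4, there are cn bands with z_k ≥ c and z_r ≥ c. On these, ρ_k ≥ c whenever γ ≥ 0. Thus Q increases at a rate of at least cεn for γ ≥ 0.

*An upper bound on P.* At γ = u\*, expression (15) is at most C(ρ_k)₋ ≤ Ct. It vanishes unless z_l ≤ Ct/γ_l for l ≤ k and z_l ≤ Ct for l > k. In each cell of the first step, these inequalities define a box of measure at most Ct^{r−1}/(Gu\*). By Eqs. (5), (13) and (14),

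$$P(u^*)\le C\varepsilon n\,u^* .$$

*A lower bound on P.* Let γ ≤ u\*, and put u = max(γ, t), so that u ≤ u\*. In the cell z_r = 0, consider the following box, for a small constant c₁:

$$\tfrac1{2r}\le Y\le\tfrac1r,\qquad z_l\le\frac{c_1t}{\gamma_l}\ \ (l<k),\qquad\frac{c_1t}{2u}\le z_k\le\frac{c_1t}{u},\qquad z_l\le c_1t\ \ (k<l<r).$$

It lies in the cube, and has measure at least ct^{r−1}/(Gu). On it, ρ_k ≤ −t/(4r). We also have ρ_{k−1} ≥ α_k z_k − tY > 0, because u → 0. Hence expression (15) is at least ct on this box. By Eqs. (5), (13) and (14),

$$P(\gamma)\ge c\,\varepsilon n\,u^{*2}/u .$$

Now compare the optimal γ with u\*. If γ ≥ u\*, the first two estimates give γ ≤ Cu\*. If γ < u\*, the three estimates give

$$u^{*2}/\max(\gamma,t)\le C(u^*+|\gamma|).$$

The right side tends to zero, whereas u\*²/t ≥ κ/t ≥ c. Therefore γ > t, and the same inequality gives γ ≥ cu\*. ∎

We always have κ ≥ h, with equality when ε = h^{r+p−2}. So, in the setting of Theorem 3, no choice of ε makes the error on the (r − 1)-th material of smaller order than n^{−1/((r−1)2^{r−1})}.

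## 6 Illustration with Uniform and Truncated Exponential Spectra

**Proposition 1.** *Let π_k = 1/r, and let the entries of V be independent with density proportional to e^{−λt} on [0, 1], where λ ≥ 0. Then Assumption 2 holds for p = 1 and p = 2, with d\* = (1/r, …, 1/r). Moreover, q = r + 1 w.h.p. in each of the following cases:*

1. *λ = 0, r = 4 and p = 1;*
2. *r ≥ 4, p ∈ {1, 2}, and λ is sufficiently large in terms of r.*

*Proof.* Consider s independent entries with density proportional to e^{−λt} on [0, L], and let $\bar F$ be their survival function. Write the gain as the integral of its derivative in y. The mean gain of a direction d with s entries summing to one is then

$$\Gamma(d)=\frac pr\int_0^\infty\prod_k\bar F(d_ky)\ \sum_kd_k\,\psi(d_ky)\,dy .$$

Here ψ = 1 if p = 1. If p = 2, then ψ is the mean residual life

$$\psi(t)=\frac1\lambda-\frac{L-t}{e^{\lambda(L-t)}-1},$$

read as (L − t)/2 when λ = 0.

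On [0, L), the function ψ is concave and nonincreasing, so tψ(t) is concave. Also $(\log\bar F)''\le-c$. By Jensen's inequality, both factors of the integrand are largest when the d_k are equal. For s = r, L = 1 and y ∈ [1/2, 1), the product is at most exp(−c|d − d\*|²) times its maximum. This proves Assumption 2.

Now let w = v − (min_k v_k)(1, …, 1). Its zero has a uniformly distributed position, independent of L = 1 − min_k v_k. Given L and this position, the other entries are independent with the density above. A direction with s nonzero entries therefore has mean gain (1 − s/r)EΓ(d) on w.

Suppose that factors 2, …, a − 1 were pure. By Lemma 2 and the uniform law of large numbers, dᵃ maximizes this mean gain to within o_P(1) among the directions supported on the remaining materials. It therefore suffices to show that s = 1 is strictly best.

In case 1, the best mean gain with s entries is proportional to (1 − s/4)s/(s + 1). For s = 1, 2, 3, 4, this equals 3/8, 1/3, 3/16 and 0.

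In case 2, the bounds $\bar F(t)\le e^{-\lambda t}$ and ψ ≤ λ^{1−p} show that the mean gain for s ≥ 2 is at most (1 − 2/r)p/(rλ^p). For s = 1, it is asymptotic to (1 − 1/r)p/(rλ^p) as λ → ∞. ∎

Case 1 uses the same distribution of spectra and the same number of materials as the synthetic example of Ref. 2. Add to such an image a single pixel with α = (0.7, 0.1, 0.1, 0.1), so that ε = 1/m.

- If m → ∞ and m ≤ n^{4/3}/log⁹ n, its abundances are recovered in the limit.
- The best rates occur for m ≍ n. The errors on the first three extracted materials then have orders n^{−1/6}, n^{−1/12} and n^{−1/24}.
- If m ≫ n^{4/3}, the pixel is assigned to one of its three minor materials with limiting probability 0.3.

**Remark 1.** These errors can be removed by postprocessing. By Lemma 2(c), for every ε → 0, the pure factor of material k w.h.p. attains its maximum exactly at the pure pixels of that material. The corresponding rows of M give V, which has full column rank almost surely. Least squares then returns all abundances exactly.

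## 7 Summary and Further Work

Under Assumptions 1 and 2, we have located the fraction of mixed pixels below which exact NMU no longer recovers their abundances, up to a logarithmic factor. The threshold is lower for the ℓ₂-norm than for the ℓ₁-norm. When the materials are isolated in r + 1 steps, we have found the limit law below the threshold. For identical mixed pixels, we have also found the order of the errors on the first r − 1 materials above it.

The results concern global minimizers of Eq. (1), and do not cover the approximate solutions computed by Lagrangian heuristics. Nor do they cover noise, r ≤ 3, a non-vanishing fraction of mixed pixels, or pixels that mix only some of the materials. The last case includes pixels on the boundary between two materials, and seems the most useful to study next. It would also be interesting to determine the limit law when ε/ε_n tends to a positive constant.

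## References

1. N. Gillis and F. Glineur, "Using underapproximations for sparse nonnegative matrix factorization," *Pattern Recogn.* **43**(4), 1676–1687 (2010).
2. N. Gillis and R. J. Plemmons, "Dimensionality reduction, classification, and spectral mixture analysis using non-negative underapproximation," *Opt. Eng.* **50**(2), 027001 (2011).
3. N. Gillis and R. J. Plemmons, "Sparse nonnegative matrix underapproximation and its application to hyperspectral image analysis," *Linear Algebra Appl.* **438**, 3991–4007 (2013).
4. G. Casalino and N. Gillis, "Sequential dimensionality reduction for extracting localized features," *Pattern Recogn.* **63**, 15–29 (2017).
5. S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. 44th ACM Symp. on Theory of Computing*, pp. 145–162 (2012).
6. N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.* **36**(4), 698–714 (2014).
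7. G. Ewald, *Combinatorial Convexity and Algebraic Geometry*, Springer, New York (1996).
8. K. Knight, "Limiting distributions of linear programming estimators," *Extremes* **4**(2), 87–103 (2001).
9. J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *J. ACM* **49**(5), 616–639 (2002).
10. S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.* **9**, 323–375 (2005).
11. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York (1996).
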